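\documentclass[10pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}

\title{Sharp Worst-case Slowdown of Node-based Predefined-time Consensus
by Disturbances over Fixed Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much disturbances can delay node-based predefined-time consensus of $n$ single integrators over a fixed connected undirected graph. The disturbances may have any amplitude, provided that the signum term of the protocol dominates them. For every odd nondecreasing nonlinearity that is continuous away from zero and has a finite scalar settling time, the worst-case consensus time lies, up to constants, between the mixing time of the graph and $\log n/\log\log n$ times that value. For the exponential protocol with exponent $c\in(0,1]$, the largest ratio of consensus time to mixing time among graphs with $n$ nodes has order exactly $(\log n)^{1-c}(\log\log n)^{c}$. For the linear protocol with arbitrary time-varying node gains of at least one, the corresponding ratio for halving the disagreement has order exactly $\log n/\log\log n$. The lower bounds hold on unweighted graphs, with amplitudes or gains that grow with $n$. If the signum gain exceeds the disturbances by a fixed relative margin, the worst-case consensus time has the order of the mixing time on every such graph.
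\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that must arrive somewhere together need to agree on their arrival time before a deadline. Finite-time consensus \cite{WX} gives exact agreement, and fixed-time designs \cite{Pol,GG} bound its duration uniformly in the initial state. Predefined-time designs \cite{AL1,AL2} turn this bound into a parameter. The gain needed to meet a deadline is then proportional to the worst-case consensus time, so it is important to know what that time is.

Sinha and Kumar \cite{SK} reduced agreement in time-to-go to a network of integrators. Each agent applies a nonlinearity to the sum of its disagreements. The unknown motion of a target enters as a disturbance, and an additional term is only required to exceed the bound on it. One of their aims is to avoid overestimated gains. Their analysis follows \cite{AL1}, where a Lyapunov argument gives the consensus time $n/\lambda_2$ at unit gain, $\lambda_2$ being the algebraic connectivity. In such arguments the net effect of the disturbance and its compensation is discarded, because it can only move an agent faster toward its neighbors. The estimate is then the same with and without disturbances. Whether the true consensus time is the same is left open.

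Related questions have been studied for Markov chains. The mixing time of a reversible chain is equivalent to an optimal stopping time \cite{Ald,LW} and to the hitting times of large sets \cite{PS}. It is therefore stable under bounded, time-independent changes of the holding rates. Bounded changes of the edge weights can increase it by a factor of order $\log n/\log\log n$ \cite{DP}. Hitting times also describe the steady-state error of noisy linear consensus \cite{JO} and the meeting time of two walks scheduled by an adversary \cite{CTW}. In our problem the edge weights never change, but the speed of each node varies arbitrarily in time. The disturbed flow does not conserve the average, and the invariant measure of its generator changes from one instant to the next.

For fixed connected undirected graphs and the nonlinearities of Assumption~\ref{asm:f}, our contributions are as follows.
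\begin{itemize}
\item We bound the worst-case consensus time on every graph from both sides by its mixing time. For a fixed nonlinearity with finite scalar settling time, the bounds differ by at most $O(\log n/\log\log n)$ (Theorem~\ref{thm:settle}).
\item We show that compensated disturbances can delay consensus by an unbounded factor, although they only speed up individual agents (Theorem~\ref{thm:lower}). For the protocol of \cite{SK}, the worst ratio to the mixing time over graphs with $n$ nodes is $\Theta((\log n)^{1-c}(\log\log n)^c)$. For two-power protocols we find the exponent of $\log n$ (Corollary~\ref{cor:sharp}).
\item We show that arbitrary time-dependent speed-ups of the nodes can slow the mixing of a symmetric random walk by a factor of order $\log n/\log\log n$, and by no more (Corollary~\ref{cor:linear}).
\item We prove that a fixed relative margin in the signum gain removes the slowdown (Theorem~\ref{thm:margin}).
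\end{itemize}
The upper bound uses a two-walk potential in the spirit of \cite{CTW} and the local stopping rule of \cite{LW}. The new step shows that a network can retain its disagreement only by passing it to sets of rapidly decreasing capacity.

Section~\ref{sec:back} formulates the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the matching bounds, and Section~\ref{sec:margin} treats positive margins. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes.

\section{Background and Problem Formulation}\label{sec:back}
\subsection{Dynamics of the Disturbed Network}
Let $\G$ be a connected undirected graph with $n\ge2$ nodes, weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. The agents obey
\begin{equation}\label{eq:sys}
\dot x_i=\mathscr B f(\zeta_i)+\epsilon\sign(\zeta_i)+w_i(t),\qquad
\zeta_i=\sum_j a_{ij}(x_j-x_i)=-(Lx)_i,
\end{equation}
where $w_i$ is measurable and $|w_i|\le\epsilon$.

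\begin{assumption}\label{asm:f}
The function $f$ is odd. On $(0,\infty)$ it is continuous, positive and nondecreasing.
\end{assumption}

This assumption is in force throughout. Solutions are absolutely continuous, and at $\zeta_i=0$ each discontinuous term may take any value between its one-sided limits. Such solutions exist and include all Filippov solutions. The reduced model of \cite{SK}, written with the sign convention of \cite{AL1}, is \eqref{eq:sys} with
\begin{equation}\label{eq:fc}
f_c(s)=c^{-1}e^{s^c}s^{1-c}\qquad(s>0,\ 0<c\le1).
\end{equation}

\subsection{Graph Theory and Mixing Times}
Write $\av{u}=\frac1n\sum_i u_i$, $\av{u,v}=\frac1n\sum_i u_iv_i$ and $\osc u=\max u-\min u$. A \emph{density} is $n$ times a vector of probabilities. With $L^+$ the pseudoinverse of $L$, put
\[
\tau=-n\min_{i,j}L^+_{ij},\qquad P=L^++\frac{\tau}{n}\one\one^\top,\qquad
\chi=\frac n\tau\max_{i,j}P_{ij}.
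\]
The matrix $P$ is symmetric and entrywise nonnegative, and
\begin{equation}\label{eq:P}
P\one=\tau\one,\qquad LPu=PLu=u-\av u\one .
\end{equation}
The row sums give $\chi\le n$. Since $L^+$ is positive semidefinite, $\chi\ge2$.

Consider the continuous-time Markov chain with generator $-L$. The number $\tau$ is the least mean duration of a stopping rule that produces the uniform distribution, maximized over the starting node \cite{LW}. By Aldous' theorem \cite{Ald}, it is within absolute constant factors of the total variation mixing time. We call $\tau$ the mixing time, although our proofs use only its definition.

\begin{lemma}\label{lem:tau}
We have $\tau\le3\|L^+\|_\infty$. If $h\ge0$ vanishes at a node $o$ and $Lh\ge1$ at all other nodes, then $\tau\le12\max h$.
\end{lemma}
\begin{proof}
Let $k=\|L^+\|_\infty$, and let $z=nL^+e_j$ be a column with $\min z=-\tau$. Since $\av z=0$ and $\av{|z|}\le k$, the set $A=\{z\ge-k\}$ contains at least half of the nodes. Thus $g=\one-\one_A/\av{\one_A}$ has mean zero and $|g|\le1$. The vector $v=z+L^+g$ satisfies $Lv\ge0$ outside $A$, so it attains its minimum in $A$. Hence $-\tau+k\ge-2k$.

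For the second claim, let $|g|\le1$ and $v=L^+g$. Then $|Lv|\le2$, so $|v-v_o|\le2h$ by the maximum principle. As $\av v=0$, we get $k\le4\max h$.
\end{proof}

\subsection{Notions of Settling Time}
Put $\phi(s)=s/f(s)$ and $T_f=\int_0^\infty ds/f(s)$. The latter is the worst-case settling time of $\dot s=-f(s)$, and it equals one for \eqref{eq:fc}. Let $\ell(y)$ be the least positive integer with $\ell^\ell\ge y$, so that $\ell(n)\sim\log n/\log\log n$.

\begin{definition}
For $\rho\in[0,1]$, let $T_\rho(\G,f)$ be the supremum of the first time at which $\osc x=0$ in \eqref{eq:sys} with $\mathscr B=1$. The supremum is over all $\epsilon\ge0$, all disturbances with $|w_i|\le(1-\rho)\epsilon$, all initial states and all solutions.
\end{definition}

By rescaling time, the least gain that guarantees consensus by time $T_s$ for all these disturbances is exactly $\mathscr B=T_\rho/T_s$. From now on $\mathscr B=1$.

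\begin{definition}
An absolutely continuous trajectory is \emph{$f$-admissible} if, for almost every $t$, we have $\dot x_i\sign(\zeta_i)\ge f(|\zeta_i|)$ at every node with $\zeta_i\ne0$.
\end{definition}

Every solution of \eqref{eq:sys} is $f$-admissible. This remains true with unequal, time-varying gains $\mathscr B_i(t)\ge1$.

\subsection{Other Useful Results}
\begin{lemma}\label{lem:max}
Along an admissible trajectory, $\max x$ is nonincreasing and $\min x$ is nondecreasing until consensus. Consensus persists once it is reached.
\end{lemma}
\begin{proof}
At almost every time, every maximizing coordinate has the same derivative as $\max x$. If $\osc x>0$, connectedness gives a maximizing node with $\zeta_i<0$, so this derivative is negative. The minimum is treated in the same way. In particular, $\osc x$ cannot increase while it is positive.
\end{proof}

\begin{lemma}\label{lem:comp}
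Let $x$ solve \eqref{eq:sys} with $\epsilon=0$, let $U$ be a set of nodes, and let $y(t)$ be continuously differentiable. Suppose $y(0)\le x(0)$ on $U$, and $y\le x$ at all times on the neighbors of $U$ outside $U$. Suppose that for each $i\in U$ and each $t$ there is $s>0$ with $(Ly)_i\le s$ and $\dot y_i<-f(s)$. Then $y\le x$ on $U$.
\end{lemma}
\begin{proof}
Otherwise $\max_U(y-x)$ reaches some positive level for a first time, at a node $i$. There $\zeta_i\ge-(Ly)_i\ge-s$. By continuity, $\dot x_i>\dot y_i$ at almost all nearby times, so the level was exceeded earlier.
\end{proof}

\begin{problem}
Relate $T_\rho(\G,f)$ to the structure of $\G$, and determine how much the disturbances can increase it.
\end{problem}

\section{Consensus Time when the Disturbances Are Arbitrary}\label{sec:upper}
We trace the largest and the smallest value backward in time by two random walks. If the disagreement hardly decreases, these walks must avoid each other. We first quantify what avoidance costs.

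\subsection{Two Walkers that Avoid Each Other}
Consider finitely many \emph{stages} $p=1,2,\dots$ and node sets $H_p^\pm$ such that
\begin{equation}\label{eq:disjoint}
H_p^+\cap H_q^-=\emptyset\qquad\text{whenever }|p-q|\le1 .
\end{equation}
A \emph{walker} consists of a sign, a Markov chain $\xi$ with generator $-L$, a random birth stage $b$ known at chain time zero, and integrable stopping times $0=\sigma_{b-1}\le\sigma_b\le\cdots$. Additional randomization is allowed. During stage $p\ge b$ the walker follows $\xi$ over $[\sigma_{p-1},\sigma_p]$. It \emph{dies} at the first moment when, during some stage $p$, it stands outside the set $H_p^\pm$ of its sign. Death is only a label, and a dead walker continues to move.

Let $\mu_p$ be the density of its position at the end of stage $p$, on the event that it has been born and is alive, with $\mu_0=0$. Let $\beta_p$ and $\kappa_p$ be the densities of birth and death during stage $p$. Let $u_p$ be $n$ times the vector of expected chain times spent alive at the nodes during this stage. Both $\mu_p$ and $u_p$ are supported in $H_p^\pm$. Dynkin's formula and \eqref{eq:P} give
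\begin{equation}\label{eq:balance}
\mu_p=\mu_{p-1}+\beta_p-\kappa_p-Lu_p,\qquad
P\mu_p\le P\mu_{p-1}+P\beta_p+\av{u_p}\one .
\end{equation}
The \emph{length} of the walker over a set of stages is $\sum_p\av{u_p}$. Its \emph{height} through stage $a$ is $\max_{p\le a}\|P\mu_p\|_\infty$, which never exceeds $\chi\tau$. The height plays the role of an inverse capacity. We call a walker \emph{spread} if $\sum_p\beta_p\le2\cdot\one$. By \eqref{eq:balance}, a spread walker satisfies
\begin{equation}\label{eq:spread}
\text{height}\le2\tau+\text{length}.
\end{equation}

\begin{lemma}\label{lem:two}
Let $X$ and $Y$ be walkers of opposite signs, each of which dies with probability at most $\delta\le1/10$. Suppose that $Y$ is spread and is born by stage $a$, and that every possible birth stage of $X$ precedes every possible birth stage of $Y$. Let $V\ge2\tau$ bound the height of $X$ through stage $a$. Then the length $A$ of $X$ after stage $a$ satisfies
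\[
A\le3\tau+7\delta V,
\]
and the height of $Y$ through the last stage is at most $4V$.
\end{lemma}
\begin{proof}
Use $\mu_p,u_p$ for $X$ and $\nu_p,v_p$ for $Y$. Put $B=2\tau+\sum_p\av{v_p}$. At all stages, $P\nu_p\le B$ and $P\mu_p\le V+A$. The potential $\Psi_p=\av{\mu_p,P\nu_p}$ has increments
\[
\Psi_p-\Psi_{p-1}=\av{\mu_p-\mu_{p-1},P\nu_p}+\av{P\mu_{p-1},\nu_p-\nu_{p-1}} .
\]
Substitute \eqref{eq:balance}. Births contribute nonnegative terms. Deaths contribute at least $-\delta B-\delta(V+A)$ in total. By \eqref{eq:disjoint}, $\av{u_p,\nu_p}=\av{\mu_{p-1},v_p}=0$. Hence, by \eqref{eq:P}, the motion contributes
\[
\av{u_p}\av{\nu_p}+\av{\mu_{p-1}}\av{v_p}.
\]
Let $q\ge1-\delta$ be the probability that $X$ survives. We have $\av{\mu_{p-1}}\ge q$ whenever $v_p\neq0$, and $\av{\nu_p}\ge1-\delta$ for $p>a$. The final potential $\Psi$ therefore satisfies
\[
(1-\delta)A+q(B-2\tau)-\delta B-\delta(V+A)\le\Psi\le\min\{qB,\,V+A\}.
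\]
The two upper bounds give, respectively,
\[
(1-2\delta)A\le2\tau+\delta(B+V),\qquad
(1-2\delta)B\le(2+\delta)V+2\delta A .
\]
In particular, $0.8A\le1.1V+0.1B$ and $0.8B\le2.1V+0.2A$, so $B\le4V$. The first inequality now gives $A\le\frac54(2\tau+5\delta V)$.
\end{proof}

Thus, once a spread walker of the opposite sign is present, $X$ can travel for little more than a $\delta$-fraction of its height. We next force $X$ to become spread again. By \eqref{eq:spread}, its height must then collapse.

\subsection{Contraction of the Disagreement}
Fix $\eta=10^{-5}$. No attempt is made to optimize constants.

\begin{theorem}\label{thm:contract}
Let $x$ be $f$-admissible with $\osc x(0)=D>0$. Let $N$ be an integer and let $1\le\Theta\le N$ satisfy $(e\Theta)^N\ge\chi$. Put
\[
s=\frac{\eta D}{\Theta\tau},\qquad t_*=816\,N\tau\,\phi(s).
\]
Then $\osc x(t_*)\le(1-\eta)D$.
\end{theorem}
\begin{proof}
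Suppose not. After a translation, Lemma~\ref{lem:max} gives $0\le x\le D$, $\max x>(1-\eta)D$ and $\min x<\eta D$ on $[0,t_*]$. Put $\omega=13s\tau$.

\smallskip\noindent\emph{Step 1: windows and stages.}
Going backward from $t_*$, choose adjacent time intervals $I_0,I_1,\dots,I_{3N+1}$, called windows, such that
\begin{equation}\label{eq:window}
f(s)|I_j|=12(\Delta_{j-2}+\Delta_{j-1}+\Delta_j+\omega).
\end{equation}
Here $\Delta_j$ is the decrease of $\osc x$ across $I_j$, and $\Delta_{-1}=\Delta_{-2}=0$. To construct $I_j$, move its left endpoint until equality holds. If time zero were reached first, summation would give
\[
f(s)t_*<12(3\eta D+5N\omega)\le816Ns\tau,
\]
which is false.

Divide the windows into closed intervals $J_1,J_2,\dots$, also numbered backward, on each of which every $x_i$ varies by at most $D/6$. These are the stages. The sets
\[
H_p^+=\{i:\max_{J_p}x_i>2D/3\},\qquad H_p^-=\{i:\min_{J_p}x_i<D/3\}
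\]
satisfy \eqref{eq:disjoint}. We describe positive walkers. Negative ones are obtained by replacing $x$ with $D-x$. Let $M_j$ be the value of $\max x$ at the left endpoint of $I_j$. It exceeds the value at the right endpoint by at most $\Delta_j$.

\smallskip\noindent\emph{Step 2: free and driven motion.}
Let $t_j$ be the right endpoint of $I_j$. On $I_j$ put $z^0=x$ and $z^s=x-f(s)(t_j-t)\one$. For $J_p\subset I_j$ and $r\in\{0,s\}$, define $y_i^{p,r}=\max_{J_p}z_i^r$. Call $i$ \emph{$r$-resting} if this maximum is attained at the left endpoint of $J_p$. A $0$-resting node exists by Lemma~\ref{lem:max}.

Suppose $i$ is not $r$-resting, and let $t'$ be the earliest maximizing time. If $\zeta_i(t')<-r$, admissibility would make $z_i^r$ nonincreasing just before $t'$. Hence $\zeta_i(t')\ge-r$, and
\begin{equation}\label{eq:sub}
-(Ly^{p,r})_i\ge\sum_k a_{ik}\bigl(z^r_k(t')-z^r_i(t')\bigr)=\zeta_i(t')\ge-r .
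\end{equation}

In each stage, a \emph{free} walker runs until it stands at a $0$-resting node. A walker may instead be \emph{driven} from the start of a window. Let $\mu$ be the density of its position then, dead or alive, and put $\psi=P\mu+12\tau\one$. An alarm rings at rate $1/\psi_i$ per unit of chain time spent at node $i$. In each stage the driven walker runs until it stands at an $s$-resting node. It becomes free as soon as the alarm rings or the window ends.

Follow the underlying chain until the alarm, regardless of stages. Its occupation density $u$ solves $Lu+u/\psi=\mu$, with division taken entrywise. The unique solution is $u=\psi$, by \eqref{eq:P}. Thus the alarm rings after mean chain time $\av\psi=13\tau$, at a node with density $u/\psi=\one$.

The \emph{value} of a walker at node $i$ in stage $p$ is $y_i^{p,0}$ if it is free and $y_i^{p,s}$ if it is driven. The value does not decrease when the walker enters the next stage, because it does so from a resting node. It also does not decrease when the walker becomes free. By \eqref{eq:sub}, the value plus $s$ times the driven chain time is a submartingale. Optional stopping gives the first of the following facts, and the others follow from the definitions.
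\begin{enumerate}
\item[(a)] Up to any stopping moment, free motion does not lower the expected value, and one drive lowers it by at most $\omega$.
\item[(b)] Through window $I_j$ the value is at most $M_j$. At death it is at most $2D/3\le M_j-D/4$.
\item[(c)] If a drive in $I_j$ ends without the alarm, its last value is at most $M_j-f(s)|I_j|$.
\end{enumerate}

\smallskip\noindent\emph{Step 3: a spread walker in each window.}
Drive a walker in $I_j$ from a node that maximizes $x(t_j)$. By (a), the mean of $M_j$ minus its value at the end of the drive is at most $\Delta_j+\omega$. By (b), (c), \eqref{eq:window} and Markov's inequality, the alarm rings within the window with probability at least $1/2$.

Condition on this event, and regard the alarm as the birth of a new free walker. It is spread, since the unconditioned alarm position is uniform. Its expected initial value is at least $M_j-2(\Delta_j+\omega)$. Let $F_j$ be this walker for even $j$, and its negative counterpart for odd $j$.

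\smallskip\noindent\emph{Step 4: the heights collapse.}
For $0\le k\le N$, let $V_k$ be the larger of $2\tau$ and the height of $F_{3k}$ through $I_{3k+1}$. Fix $k<N$, write $j=3k$, and use only the stages through $I_{j+4}$. By symmetry, assume that $F_j$ is positive. Put
\[
\delta_k=\frac{12}{D}\,(\Delta_j+\dots+\Delta_{j+4}+\omega)\le168\eta<\frac1{20}.
\]
Let $X$ agree with $F_j$ through $I_{j+1}$, be driven in $I_{j+2}$, and be free afterward. By (a), at any stopping moment the mean of $M_{j+4}$ minus its value is at most $3(\Delta_j+\dots+\Delta_{j+4}+\omega)$. By (b), $X$ dies with probability at most $\delta_k$. The same estimate applies to $F_{j+1}$ and $F_{j+3}$. Lemma~\ref{lem:two} for $X$ and $F_{j+1}$ bounds the length $A$ of $X$ after $I_{j+1}$:
\begin{equation}\label{eq:A}
A\le3\tau+7\delta_kV_k .
\end{equation}

At the end of the drive, the mean of $M_{j+2}$ minus the value of $X$ is at most $3(\Delta_j+\Delta_{j+1}+\Delta_{j+2}+\omega)$. By (c) and \eqref{eq:window}, the drive ends without the alarm with probability at most $1/4$. So the event $\mathcal S$ that the alarm rings in $I_{j+2}$ while $X$ is alive has probability at least $1/2$. The alarm rate is at most $1/(12\tau)$, whence $\Pr(\mathcal S)\le A/(12\tau)$. Thus $A\ge6\tau$, and \eqref{eq:A} gives $A\le14\delta_kV_k$.

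Condition on $\mathcal S$, and let $X'$ be the part of $X$ after the alarm. This is a spread walker born in $I_{j+2}$. It has length at most $2A$ and dies with probability at most $2\delta_k$. By \eqref{eq:spread}, its height is at most $2\tau+2A\le3A$. The walker $F_{j+3}$ has the opposite sign, so Lemma~\ref{lem:two} for $X'$ and $F_{j+3}$ gives
\begin{equation}\label{eq:rec}
V_{k+1}\le12A\le168\,\delta_kV_k .
\end{equation}

\smallskip\noindent\emph{Step 5: contradiction.}
Each $\Delta_j$ occurs in at most two of the $\delta_k$, and $\sum_j\Delta_j\le\eta D$. Therefore
\[
\frac1N\sum_{k<N}168\,\delta_k\le2016\,\eta\Bigl(\frac2N+\frac{13}\Theta\Bigr)<\frac1{e\Theta}.
\]
Since $V_0\le\chi\tau$, \eqref{eq:rec} and the inequality of arithmetic and geometric means give $2\tau\le V_N\le\chi\tau(e\Theta)^{-N}\le\tau$. This is impossible.
\end{proof}

\subsection{Bounds on the Settling Time}
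\begin{theorem}\label{thm:settle}
There is an absolute constant $C$ such that, for every connected undirected graph and every $f$ satisfying Assumption~\ref{asm:f},
\begin{equation}\label{eq:main}
\frac{\tau}{12}\sup_{s>0}\phi(s)\le T_1\le T_0\le
C\tau\int_0^\infty\min\Bigl\{\frac1{f(r/\ell(\chi))},\frac{\lceil\log\chi\rceil}{f(r)}\Bigr\}dr
\le C\,\tau\,\ell(n)\,T_f .
\end{equation}
The upper bounds hold for every $f$-admissible trajectory.
\end{theorem}
\begin{proof}
Put $D_k=(1-\eta)^k\osc x(0)$ and $r_k=\eta D_k/\tau$, and denote the integrand by $m(r)$. Apply Theorem~\ref{thm:contract} with $\Theta=N=\ell(\chi)$, and also with $\Theta=1$ and $N=\lceil\log\chi\rceil$. The disagreement falls from $D_k$ to $D_{k+1}$ within time $816\tau r_km(r_k)$. Since $m$ is nonincreasing, this is at most $(816/\eta)\tau\int_{r_{k+1}}^{r_k}m$. Summation proves the upper bounds.

For the lower bound take $\epsilon=0$. Choose $g\in\{\pm1\}^n$ with $\max L^+g=\|L^+\|_\infty$, and let $x(0)=\frac s2L^+g$. Then $|Lx(0)|\le s$, and $\osc x(0)\ge s\tau/6$ by Lemma~\ref{lem:tau}. Apply Lemma~\ref{lem:comp} to $\pm x$ with $y=\pm x(0)-vt\one$, for any $v>f(s)$. It gives $|x_i(t)-x_i(0)|\le f(s)t$. Consensus therefore takes at least $\tau\phi(s)/12$.
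\end{proof}

\section{Networks on which Disturbances Delay Consensus}\label{sec:lower}
\subsection{Storing and Copying the Extreme Values}
The proof above suggests how a disturbance should act. It lets the extreme values rest in two slowly draining parts of the graph, and copies them to much smaller parts before they leak out. Graphs assembled from pieces of widely separated sizes also appear in \cite{Koz}.

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$ there are a connected unweighted graph $\G_n$ with $n$ nodes and an integer $N\asymp\ell(n)$ with the following property. For every $f$ satisfying Assumption~\ref{asm:f} and every $S>0$, there are bounded, piecewise constant gains $g_i(t)\ge0$ and a solution of
\begin{equation}\label{eq:aux}
\dot x_i=f(\zeta_i)+g_i(t)\zeta_i
\end{equation}
that retains more than half of its initial disagreement for a time of at least
\begin{equation}\label{eq:low}
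\frac{\tau N}{576}\min_{S/N\le s\le S}\phi(s).
\end{equation}
In particular, $T_0(\G_n,f)$ is at least \eqref{eq:low}.
\end{theorem}
\begin{proof}
\emph{The graph.} Given $N$, put $m=\lceil4\log(100N)\rceil$ and $Q=100N2^m$. For $1\le k\le2N$, let $\F_k$ consist of $Q^{2N-k}$ disjoint complete binary trees of depth $m$. Join all leaves to one hub. There are at most $Q^{2N}=e^{O(N\log N)}$ nodes. Take the largest $N$ with $Q^{2N}\le n$, and attach pendant nodes to the hub until there are $n$ nodes. Then $N\asymp\ell(n)$.

Let $h$ equal $m+2-j$ at depth $j$, one at the pendant nodes and zero at the hub. Then $Lh\ge1$ away from the hub, so Lemma~\ref{lem:tau} gives $\tau\le24m$.

Let $\theta$ be the minimum in \eqref{eq:low}, and put $R=Sm/4$. Start with $x=R$ on $\F_1$ and $x=0$ elsewhere. The states stay in $[0,R]$ until consensus. We construct $N$ rounds such that, at the start of round $k$,
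\begin{equation}\label{eq:inv}
x\ge R-d_k\ \text{ on }\F_{2k-1},\qquad x\le d_k\ \text{ on }\F_{2k},\qquad
d_k=\frac{(k-1)R}{4N}.
\end{equation}

\emph{Storing.} Set $g=0$ for a time $W=m\theta/24$. Monotonicity of $f$ gives $f(s)\le(s+S/N)/\theta$ for $0<s\le S$. On a tree of $\F_{2k-1}$, regard the hub as having depth $m+1$, and define at depth $j$
\[
y_j(t)=R-d_k-\frac{St}{N\theta}-\frac S2\,\Gamma(z),\qquad
z=j-\frac m2+\frac{6t}\theta,\qquad\Gamma(z)=\log(1+e^z).
\]
Here $t$ is measured from the start of the round. Initially $y\le x$, and $y\le0$ at the hub at all times. Since $y$ decreases with depth,
\[
(Ly)_j\le2(y_j-y_{j+1})=:s,\qquad 0<s\le S\min\{1,e\,\Gamma'(z)\}.
\]
Also $\dot y_j=-(S/N+3S\Gamma'(z))/\theta<-f(s)$. Lemma~\ref{lem:comp} gives $x\ge y$. At a root, $z\le-m/4$ for $t\le W$. So the bound \eqref{eq:inv} deteriorates at the roots of $\F_{2k-1}$ by at most
\[
\frac{SW}{N\theta}+\frac S2e^{-m/4}\le\frac R{6N}+\frac R{100N}.
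\]
The symmetric estimate holds at the roots of $\F_{2k}$. In particular, consensus is not reached.

\emph{Copying.} Given a nonempty set $U$, set $g_i=0$ on $U$ and $g_i=\lambda$ elsewhere, for a time $\lambda^{-1/2}$. The linear part of \eqref{eq:aux} is nonexpansive in the maximum norm, and the bounded term $f(\zeta_i)$ contributes $O(\lambda^{-1/2})$. As $\lambda\to\infty$, the state is therefore replaced by the harmonic extension of its values on $U$. For $k<N$ we perform this operation twice, each time with error at most $R/(100N)$.

Within one tree, the effective resistance between the root and the hub is $\sum_{j=1}^m2^{-j}+2^{-m}=1$. A tree that does not meet $U$ carries no current and takes the value of the hub.

First let $U$ consist of the roots of $\F_{2k-1}$ and $\F_{2k}$. The hub takes their average, in which the low roots have total weight at most $1/Q$. This copies the high value to all of $\F_{2k+1}$, with loss at most $R/Q$.

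Next let $U$ consist of the roots of $\F_{2k}$ and all nodes of $\F_{2k+1}$. The latter have total weight at most $2^m/Q=1/(100N)$ in the value of the hub. This copies the low value to all of $\F_{2k+2}$, with loss at most $R/(100N)$.

Each bound has deteriorated by at most $(\frac16+\frac4{100})R/N<R/(4N)$ during the round, so \eqref{eq:inv} holds for $k+1$. After the last storing phase, $\osc x>R/2$. The elapsed time is at least $NW\ge\tau N\theta/576$.

Finally, choose $\epsilon\ge\sup_{i,t}|g_i\zeta_i|$ and $w_i=g_i\zeta_i-\epsilon\sign(\zeta_i)$ along this trajectory. Then $|w_i|\le\epsilon$, and the trajectory solves \eqref{eq:sys}.
\end{proof}

The lower bound on the consensus time persists if $\epsilon$ must strictly exceed the disturbance bound, as in \cite{SK}. Indeed, one may apply the theorem to $f+\varsigma\sign$, add $\varsigma$ to $\epsilon$, and let $\varsigma\downarrow0$.

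\subsection{Sharp Orders}
\begin{corollary}\label{cor:sharp}
Let $\mathcal R_n(f)$ be the supremum of $T_0(\G,f)/\tau(\G)$ over connected undirected graphs with $n$ nodes, either weighted or unweighted. As $n\to\infty$, the following hold with constants depending only on $f$.
\begin{enumerate}
\item[(i)] For the exponential protocol \eqref{eq:fc},
\[
\mathcal R_n(f_c)\asymp(\log n)^{1-c}(\log\log n)^c .
\]
\item[(ii)] If $f(s)\asymp s^\alpha+s^\beta$ on $(0,\infty)$ with $0\le\alpha<1<\beta$, then
\[
\Bigl(\frac{\log n}{\log\log n}\Bigr)^{1-\gamma}\lesssim\mathcal R_n(f)\lesssim(\log n)^{1-\gamma},
\qquad\gamma=\frac{(1-\alpha)(\beta-1)}{\beta-\alpha}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Put $\ell=\ell(n)$ and $\Lambda=\lceil\log n\rceil$. In \eqref{eq:main}, replace $\chi$ by $n$. Use the first entry of the minimum on $(0,a)$ and the second on $(a,\infty)$.

In case (i), the integral is at most $\ell^{1-c}a^c+\Lambda e^{-a^c}$. Taking $a^c=\log\Lambda$ gives the upper bound. For the lower bound take $S^c=c\log N$ in \eqref{eq:low}. The function $\phi(s)=cs^ce^{-s^c}$ is unimodal, and its values at $S/N$ and $S$ are at least $\frac12c^2N^{-c}\log N$.

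In case (ii), the integral is $O(\Lambda^\alpha a^{1-\alpha}+\Lambda a^{1-\beta})$, and we take $a=\Lambda^{(1-\alpha)/(\beta-\alpha)}$. For the lower bound take $S=N^{(1-\alpha)/(\beta-\alpha)}$. Then $\phi\gtrsim N^{-\gamma}$ on $[S/N,S]$.
\end{proof}

\begin{corollary}\label{cor:linear}
Consider $\dot x=-G(t)Lx$ on a connected undirected graph, where $G(t)$ is diagonal, measurable and locally bounded, with $G_{ii}(t)\ge1$. The disagreement is halved within time $C\tau\ell(n)$, for an absolute constant $C$. On $\G_n$ some such $G$ and some initial state require time of order $\tau\ell(n)$.
\end{corollary}
\begin{proof}
Take $f(s)=s$, so that $\phi=1$. Apply Theorem~\ref{thm:contract} a bounded number of times with $\Theta=N=\ell(n)$. The second claim is Theorem~\ref{thm:lower}.
\end{proof}

After reversal of time, the propagator of this system is the transition matrix of a walk with jump rates $G_{ii}(t)a_{ij}$. Its contraction factor for $\osc$ is the largest total variation distance between two rows. Corollary~\ref{cor:linear} thus gives the sharp worst-case effect of time-dependent speed-ups on mixing.

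\section{Consensus Time when the Signum Gain Has a Margin}\label{sec:margin}
The construction moves most agents a long way while a few are almost stationary. A relative margin prevents this.

\begin{theorem}\label{thm:margin}
There is an absolute constant $C$ such that, for every connected undirected graph, every $f$ satisfying Assumption~\ref{asm:f} and every $0<\rho\le1$,
\[
T_\rho(\G,f)\le C\rho^{-1}\tau\,T_f .
\]
Hence $T_\rho\asymp\tau$, uniformly over graphs, for fixed $\rho>0$ and fixed $f$ with $T_f<\infty$.
\end{theorem}
\begin{proof}
Put $F=f+\rho\epsilon$ on $(0,\infty)$ and $K=2/\rho$. Every solution is $F$-admissible, and $|\dot x_i|\le KF(s)$ whenever $|\zeta_i|\le s$. We bound the time needed to halve a disagreement $D$. Let $s=D/(512K\tau)$.

The energy $E=\av{x,Lx}$ satisfies $\dot E=-2\av{|\zeta|,|\dot x|}$. Since $\av\zeta=0$, the quantity $r=E/D$ is at most $\frac12\av{|\zeta|}$. Using $|\zeta_i||\dot x_i|\ge(|\zeta_i|-r)F(r)$, we obtain $D\dot r\le-2rF(r)$. Hence $E\le Ds/32$ after time
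\begin{equation}\label{eq:phase}
\frac D2\int_{s/32}^\infty\frac{dr}{rF(r)} .
\end{equation}
From then on, the average distance that the agents travel while $|\zeta_i|>s$ is at most $E/(2s)\le D/64$.

Consider a later interval of length $W=D/(64KF(s))$ that starts with $\osc x\ge D/2$. The average distance traveled in it is at most $D/32$. So at least three quarters of the agents travel at most $D/8$. By symmetry, assume that at least half of the agents start at least $D/4$ below the current maximum $M$. Then a set $A$ with $\av{\one_A}\ge1/4$ stays at or below $M-D/8$.

The vector $h=4(\tau\one-P\one_A)$ satisfies $0\le h\le4\tau$, and $Lh\ge1$ outside $A$. For $0<v<F(s)$ we claim that $x\le M+sh-vt$, with $t$ measured from the start of the interval. This holds initially, and it holds on $A$ throughout. Suppose the largest excess first reaches some positive level at a node $i\notin A$. Then $\zeta_i\le-s$, so $\dot x_i<-v$ at almost all nearby times, a contradiction.

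Unless consensus is reached, the disagreement therefore falls by at least $F(s)W-4s\tau=D/(128K)$ in the interval. It is halved within time $2D/F(s)$ after \eqref{eq:phase}.

Over successive halvings the values $s_k$ form a geometric sequence of ratio $1/2$, and
\[
\sum_k\frac{s_k}{F(s_k)}\le2T_f,\qquad
\sum_ks_k\int_{s_k/32}^\infty\frac{dr}{rF(r)}\le64T_f .
\]
The total time is at most $36\cdot512\,K\tau T_f$. The matching lower bound is in Theorem~\ref{thm:settle}.
\end{proof}

The case $\rho=1$ has no disturbances. Thus Corollary~\ref{cor:sharp} also describes the largest ratio $T_0/T_1$ between the disturbed and undisturbed consensus times of one network.

\section{Examples and Comparisons}\label{sec:ex}
We take $f=f_c$ with $c$ fixed.

\emph{The Lyapunov estimate.} For $\mathscr V=\sqrt{\lambda_2x^\top Lx}/n$, the proof of \cite[Theorem~4]{AL1} gives $\dot{\mathscr V}\le-(\lambda_2/n)f_c(\mathscr V)$. It uses only admissibility, so $T_0\le n/\lambda_2$. This is easily refined. Since $f_c(s)\ge es/c$, we also have $\dot{\mathscr V}\le-(e\lambda_2/c)\mathscr V$. Use the second inequality when $1/n\le\mathscr V^c\le\log n$ and the first otherwise, to get
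\begin{equation}\label{eq:lyap}
T_0\le(2+\log n)/\lambda_2 .
\end{equation}
As $1/\lambda_2\le\|L^+\|_\infty\le2\tau$, this limits $T_0/\tau$ to $O(\log n)$. It does not show whether any slowdown occurs, and it does not reach the order in Corollary~\ref{cor:sharp}.

\emph{Cycles.} For nodes at distance $k$ on an unweighted cycle, $L^+_{ij}=\frac{n^2-1}{12n}-\frac{k(n-k)}{2n}$. Thus $\tau\asymp n^2$ and $\chi\le3$. Theorem~\ref{thm:settle} gives $T_0\asymp n^2$ even without a margin, whereas $n/\lambda_2\asymp n^3$.

\emph{Expanders.} On unweighted expanders of bounded degree, $\lambda_2\asymp1$ and $\tau\asymp\log n$. Then \eqref{eq:main} and \eqref{eq:lyap} give $T_0\asymp T_1\asymp\log n$. The gain $n^{2-d}/(\lambda_2T_s)$ is stated in \cite{SK} for $d\ge1$ and established in \cite{AL1} for $f_c$ with $d=1$. This example shows that it is insufficient in general for $d\ge2$.

\section{Concluding Remarks}\label{sec:end}
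On a fixed connected undirected graph, the least gain for robust node-based predefined-time consensus has the order of $\tau/T_s$ when the signum gain has a fixed relative margin. Without a margin, the exponential protocol needs an additional factor whose worst case over graphs has order $(\log n)^{1-c}(\log\log n)^c$.

This factor is sharp over graphs of a given size, and we have not determined it for each individual graph. For two-power protocols a power of $\log\log n$ separates our bounds. The absolute constants are too large for direct tuning. The results concern the integrator model \eqref{eq:sys} with a separate disturbance at each agent, and the lower bound uses amplitudes that grow with $n$. Prescribed amplitudes and directed or switching networks remain to be studied.

\begin{thebibliography}{99}\small
\bibitem{SK} A. Sinha and S. R. Kumar, ``Cooperative target capture using predefined-time consensus over fixed and switching networks,'' arXiv:2109.01338, 2021.
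\bibitem{WX} L. Wang and F. Xiao, ``Finite-time consensus problems for networks of dynamic agents,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{Pol} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{GG} D. G\'omez-Guti\'errez, C. R. V\'azquez, S. \v Celikovsk\'y, J. D. S\'anchez-Torres, and J. Ruiz Le\'on, ``On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs,'' arXiv:1811.00111.
\bibitem{AL1} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Jim\'enez-Rodr\'iguez, J. D. S\'anchez-Torres, and A. G. Loukianov, ``On predefined-time consensus protocols for dynamic networks,'' \emph{J. Franklin Inst.}, vol. 357, 2020; arXiv:1910.08450.
\bibitem{AL2} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, M. Defoort, J. D. S\'anchez-Torres, and A. J. Mu\~noz-V\'azquez, ``A class of robust consensus algorithms with predefined-time convergence under switching topologies,'' \emph{Int. J. Robust Nonlinear Control}, vol. 29, 2019; arXiv:1812.07545.
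\bibitem{Ald} D. J. Aldous, ``Some inequalities for reversible Markov chains,'' \emph{J. London Math. Soc.} (2), vol. 25, 1982.
\bibitem{LW} L. Lov\'asz and P. Winkler, ``Mixing times,'' in \emph{Microsurveys in Discrete Probability}, Amer. Math. Soc., 1998.
\bibitem{PS} Y. Peres and P. Sousi, ``Mixing times are hitting times of large sets,'' \emph{J. Theoret. Probab.}, vol. 28, 2015; arXiv:1108.0133.
\bibitem{DP} J. Ding and Y. Peres, ``Sensitivity of mixing times,'' \emph{Electron. Commun. Probab.}, vol. 18, 2013.
\bibitem{JO} A. Jadbabaie and A. Olshevsky, ``Scaling laws for consensus protocols subject to noise,'' arXiv:1508.00036.
\bibitem{CTW} D. Coppersmith, P. Tetali, and P. Winkler, ``Collisions among random walks on a graph,'' \emph{SIAM J. Discrete Math.}, vol. 6, 1993.
\bibitem{Koz} G. Kozma, ``On the precision of the spectral profile,'' \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, vol. 3, 2007.
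\end{thebibliography}
\end{document}
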